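# Resynchronizing the Time-Asynchronous Multiple Access Channel: The Optimal Linear Rate Is 3/5 for Two Users and Asymptotically (ln K)/K for K Users

Claude

*Autonomous unpublished manuscript*

**Abstract.** Unknown transmitter offsets make separate source and channel coding optimal for losslessly reproducing correlated sources over a Gaussian multiple access channel. We ask whether they also destroy the channel's ability to add. The offsets are known only to the receiver, and their maximum grows without bound but sublinearly in the block length. We consider codes that deliver the aligned sum of the users' sequences exactly in the absence of noise, and that are either linear over any field or locally Lipschitz over the complex numbers. Their optimal rate is exactly $3/5$ for two users and $(1+o(1))(\ln K)/K$ as the number $K$ of users grows, against $1/K$ for time division. Encoders that only repeat and permute symbols attain these rates. As a corollary, separation is suboptimal at high signal-to-noise ratio for computing the sum of independent uniform sources over a large prime field, by a factor that is unbounded in $K$.

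## I. Introduction

Synchronism offers the transmitters of a multiple access channel (MAC) two advantages over separate source and channel coding. They can correlate their signals and obtain a beamforming gain. They can also let the channel add their data when only the sum is wanted, as shown by Nazer and Gastpar [2], building on Körner and Marton [3].

Offsets that are small relative to the block length do not change the capacity region for independent messages [4]. Saffar, Badiei Khuzani and Mitran [1] showed that such offsets, if unbounded, do remove the first advantage: separation becomes optimal for lossless transmission over the Gaussian time-asynchronous MAC (TA-MAC). Their converse passes to a cyclic channel, where offsets become phases that average out the correlation between users at each frequency. However, the phases at different frequencies all come from the same offsets. This suggests asking whether a code can exploit their dependence to rescue the second advantage.

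Earlier work on asynchronous computation takes other routes. In [5], the receiver decodes combinations of shifted codewords, so the function computed depends on the offsets. Misalignment within a symbol period is treated in [6]. In [7], aligned sums are estimated without knowledge of offsets or phases, using at least $D+1$ samples per symbol for offsets up to $D$. That rate vanishes in the regime of [1].

The closest result is due to Dong, Sun and Jafar [8], following the function alignment of [9]. They show that two synchronized single-antenna transmitters can deliver their sum to two receivers with $2/3$ degrees of freedom, for generic channels. Their encoders are designed for the two known channels. Here one code must serve an unbounded number of channels.

In this paper, we find the cost of turning the TA-MAC of [1], with the relay silent, into a synchronous adder. Among linear codes, and among locally Lipschitz codes over $\mathbb C$, two users need exactly $5/3$ channel uses per sum, and $K$ users need $(1+o(1))K/\ln K$. The block length tends to infinity before $K$ does. Our converses do not cover arbitrary nonlinear codes.

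Section II gives the model and an interleaving lemma. Section III proves the converses, and Section IV constructs the codes. Section V combines them and draws the consequence for separation. Section VI concludes.

## II. Problem Statement and a Key Lemma

*Notation*: For integers $a\le b$, let $[a,b]=\{a,\dots,b\}$. The alphabet $\mathcal X$ is a nonzero finite-dimensional vector space over a field $\mathbb F$. The main examples are a finite field, and $\mathbb C$ regarded as a space over $\mathbb R$. All dimensions are divided by $\dim_{\mathbb F}\mathcal X$, so that $\dim\mathcal X^k=k$.

Let $\mathcal W$ be the space of finitely supported sequences $\mathbb Z\to\mathcal X$, and let $z$ be the unit delay on $\mathcal W$. Note that $1-z^j$ is injective for $j\ne0$. A word in $\mathcal X^n$ is identified with a sequence supported on $[0,n-1]$.

The TA-MAC has $K\ge2$ transmitters with offsets $d_\ell\in[0,D]$, and output
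$$Y[i]=\sum_{\ell=1}^K X_\ell[i-d_\ell]+Z[i],\qquad i\in[0,n+D-1].\tag{1}$$
As in [1], only the receiver knows the offsets, and $D=\mathsf{d_{max}}(n)$ satisfies
$$D\to\infty,\qquad D/n\to0.\tag{2}$$
In the Gaussian case, $\mathcal X=\mathbb C$, the noise is i.i.d. $\mathcal{CN}(0,N)$, and each user has power $P$. We take unit gains, since each user can invert a known nonzero gain. Codes are defined by their behavior when $Z=0$.

**Definition 1.** Let $\mathcal U=\mathcal X^k$, with $k\ge1$. A $(k,n)$ *resynchronizing code* consists of encoders $f_\ell:\mathcal U\to\mathcal X^n$ and decoders $g_{\mathbf d}:\mathcal X^{n+D}\to\mathcal U$ such that
$$g_{\mathbf d}\Big(\sum_\ell z^{d_\ell}f_\ell(u_\ell)\Big)=\sum_\ell u_\ell$$
for all $u_1,\dots,u_K\in\mathcal U$ and all $\mathbf d\in[0,D]^K$. The code is *linear* if its encoders are $\mathbb F$-linear. For $\mathcal X=\mathbb C$, it is *Lipschitz* if its encoders and decoders are locally Lipschitz.

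**Definition 2.** Fix the alphabet, one of these two classes of codes, and a function $\mathsf{d_{max}}$ satisfying (2). The *resynchronization rate* $R_K$ is the supremum of $\limsup_n k_n/n$ over sequences of $(k_n,n)$ codes in the class.

All our bounds are independent of these choices. The following lemma shows that the users can multiply their offsets by a chosen integer without knowing them.

**Lemma 3.** Let $w_1,\dots,w_S$ be nonzero integers coprime to $p$, and let $\tau_\ell$ be the cyclic delay by $d_\ell$ on blocks $\mathbb Z_p\to\mathcal X$. A codeword of length $S(p+D)$ provides $S$ slots such that, if user $\ell$ places the block $a_{\ell j}$ in slot $j$, the receiver obtains
$$Y_j=\sum_\ell\tau_\ell^{\,w_j}a_{\ell j}+Z_j.\tag{3}$$
The entries of $Z_1,\dots,Z_S$ are distinct samples of the channel noise.

*Proof.* Give each slot $p+D$ consecutive positions, indexed by $i\in[0,p+D-1]$. At position $i$ of slot $j$, user $\ell$ sends $a_{\ell j}[w_ji\bmod p]$. For $i\in[D,p+D-1]$, every position $i-d_\ell$ lies in the same slot. The receiver therefore sees $\sum_\ell a_{\ell j}[w_ji-w_jd_\ell]$ plus noise. Over these values of $i$, the index $w_ji$ runs through $\mathbb Z_p$ once. Reordering the samples gives (3). ∎

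The case $w_j=-1$ is time reversal with a cyclic prefix, familiar from asynchronous space-time coding [10].

For fixed multipliers, take the largest $p\equiv1\pmod{\prod_j|w_j|}$ with $S(p+D)\le n$, and pad the codewords with zeros. By (2), $p/n\to1/S$. Thus recovering $t$ block sums from $S$ slots achieves rate $t/S$.

## III. Converse

We first reduce both classes of codes to one condition.

**Lemma 4.** If a linear or Lipschitz $(k,n)$ code exists, then there are linear maps $A_\ell:\mathcal U\to\mathcal X^n$ such that, for every $\mathbf d\in[0,D]^K$,
$$\sum_\ell z^{d_\ell}A_\ell u_\ell=0\quad\Longrightarrow\quad\sum_\ell u_\ell=0.\tag{4}$$

*Proof.* For a linear code, take $A_\ell=f_\ell$ and compare with the all-zero input.

For a Lipschitz code, Rademacher's theorem gives points $u_\ell^0$ at which the encoders are differentiable over $\mathbb R$. Let $A_\ell$ be their derivatives there. Under the hypothesis of (4), moving the inputs to $u_\ell^0+tu_\ell$ changes the channel output by $o(t)$, and hence the decoder output by $o(t)$. The latter change equals $t\sum_\ell u_\ell$, so the sum is zero. ∎

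**Remark 5.** Over a finite field, allowing a small error probability does not help linear encoders. If (4) fails for some $\mathbf d$ and the inputs are independent and uniform, then their sum, given the output, is uniform on a coset of a nonzero subspace. Every decoder then errs with probability at least $1/2$.

Both converses use an extremal subspace, in the manner of the Harder–Narasimhan filtration [11].

**Lemma 6.** Let $K=2$, and let $J\ge2$ be an integer with $J^J\le D+1$. Then (4) implies
$$\frac{n+D}{k}\ge2-\frac13\Big(1+\frac2J\Big)3^{2^{-J}}.\tag{5}$$

*Proof.* Write $A=A_1$ and $B=A_2$. For $d\in[0,D]$, let
$$\mathcal N_d=\{u\in\mathcal U:Au=z^dBu\}.$$
By (4),
$$\{(u,v):Au+z^dBv=0\}=\{(u,-u):u\in\mathcal N_d\}.\tag{6}$$
Hence $\dim\mathcal N_d\ge2k-n-D$. For $L\in[1,D+1]$, define
$$\rho_L=\max_{\mathcal V,I}\ \frac{\sum_{d\in I}\dim(\mathcal N_d\cap\mathcal V)}{L\dim\mathcal V},$$
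where $\mathcal V$ ranges over nonzero subspaces of $\mathcal U$, and $I$ over intervals of $L$ integers in $[0,D]$. Then
$$2-\frac{n+D}{k}\le\rho_L\le1.\tag{7}$$
We will show that, whenever $JL\le D+1$,
$$3\rho_{JL}^2\le(1+2/J)\rho_L.\tag{8}$$
Given (8), the numbers $x_i=3\rho_{J^i}/(1+2/J)$ satisfy $x_0\le3$ and $x_{i+1}^2\le x_i$. Thus $x_J\le3^{2^{-J}}$, and (7) gives (5).

To prove (8), we adjoin to the code a mirror image in which the users are exchanged and the delay is reversed. On $\mathcal W\oplus\mathcal W\oplus\mathcal U$, let $T$ act as $(z,z^{-1},1)$, and put
$$\hat Au=(Au,Bu,u),\qquad\hat Bu=(Bu,Au,u).$$
By the definition of $\mathcal N_d$,
$$\hat Au=T^d\hat Bu\qquad(u\in\mathcal N_d).\tag{9}$$

*Step 1: Decodability forces a large span.* For any subspace $\mathcal V\subseteq\mathcal U$ and any $e\in[0,D]$, we claim that $\hat E=\hat A\mathcal V+T^e\hat B\mathcal V$ satisfies
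$$\dim(\hat E+T\hat E+T^2\hat E)\ge3\dim\mathcal V.\tag{10}$$
The projection $E$ of $\hat E$ to the first two coordinates consists of the vectors
$$(Au+z^eBv,\ Bu+z^{-e}Av),\qquad u,v\in\mathcal V.$$
If $u-v\in\mathcal N_e$, this vector has the form $(w,z^{-e}w)$. Such pairs $(u,v)$ form a space of dimension $\dim\mathcal V+\dim(\mathcal N_e\cap\mathcal V)$. By (6), those giving $w=0$ form a space of dimension at most $\dim(\mathcal N_e\cap\mathcal V)$. So $E$ contains a space $E_0$ of vectors $(w,z^{-e}w)$ with $\dim E_0\ge\dim\mathcal V$.

Vectors in $TE_0$ have the form $(w,z^{-e-2}w)$. Since $1-z^2$ is injective, $E_0\cap TE_0=0$, and so $\dim(E+TE)\ge2\dim\mathcal V$.

The map $1-T$ is injective on the first two coordinates and annihilates the third. Therefore $(1-T)(\hat E+T\hat E)$ has dimension at least $2\dim\mathcal V$ and has zero third coordinate. The third coordinates of $\hat E$ fill $\mathcal V$, which proves (10).

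*Step 2: Alignment forces a small span.* Put $\rho=\rho_{JL}$. We may assume $\rho>0$. Let $(\mathcal V,I)$ attain this maximum, and put $\mathcal P_d=\mathcal N_d\cap\mathcal V$. By maximality, every subspace $\mathcal V'\subseteq\mathcal V$ satisfies
$$\sum_{d\in I}\big[\dim\mathcal P_d-\dim(\mathcal P_d\cap\mathcal V')\big]\ge\rho JL(\dim\mathcal V-\dim\mathcal V').\tag{11}$$
Define
$$H_a=\sum_{0\le i<a}T^i\hat A\mathcal V,\qquad \mathcal V_a=\{u\in\mathcal V:T^a\hat Au\in H_a\},\qquad C_b=T^b\hat B\mathcal V.$$
Then $\dim H_{a+1}-\dim H_a=\dim\mathcal V-\dim\mathcal V_a$. By (9), $T^a\hat A\mathcal P_d\subseteq C_{a+d}\cap H_{a+1}$. Reducing modulo $H_a$ gives
$$\dim(C_{a+d}\cap H_{a+1})-\dim(C_{a+d}\cap H_a)\ge\dim\mathcal P_d-\dim(\mathcal P_d\cap\mathcal V_a).$$

Sum this over $a\in[0,L+1]$ and $d\in I$. The index $b=a+d$ takes $JL+L+1$ values. For each $b$, the left sides are distinct increments along a chain in $C_b$, so they total at most $\dim\mathcal V$. By (11), the right sides total at least $\rho JL\dim H_{L+2}$. Hence
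$$\rho\dim H_{L+2}\le(1+2/J)\dim\mathcal V.\tag{12}$$

*Step 3: Comparison.* Split $I$ into $J$ intervals of length $L$. One of them, $I_0$, satisfies $\sum_{d\in I_0}\dim\mathcal P_d\ge\rho L\dim\mathcal V$. Let $\mathcal V^*=\sum_{d\in I_0}\mathcal P_d$. The definition of $\rho_L$ gives
$$\rho_L\dim\mathcal V^*\ge\rho\dim\mathcal V.$$
Let $e=\max I_0$. For $d\in I_0$, (9) gives $T^e\hat B\mathcal P_d=T^{e-d}\hat A\mathcal P_d\subseteq H_L$. Thus $\hat A\mathcal V^*+T^e\hat B\mathcal V^*\subseteq H_L$. Applying (10) to $\mathcal V^*$ yields
$$\dim H_{L+2}\ge3\dim\mathcal V^*\ge3(\rho/\rho_L)\dim\mathcal V.$$
Together with (12), this proves (8). ∎

**Lemma 7.** For $K\ge3$, condition (4) implies
$$\frac{k}{n+D+k+1}\le\frac{\ln K}{K}+2(D+1)^{-1/3}.\tag{13}$$

*Proof.* Now let $T$ act as $(z,1)$ on $\mathcal W\oplus\mathcal U$. Regard both summands as subspaces, and let $\pi$ be the projection to $\mathcal U$. Put $V_\ell=\{(A_\ell u,u):u\in\mathcal U\}$. Condition (4) says that
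$$\Big(\sum_\ell T^{d_\ell}V_\ell\Big)\cap\mathcal U=0.\tag{14}$$
Let $\Omega$ consist of the pairs whose first coordinate is supported on $[0,n+D]$. Its dimension is $\nu=n+D+k+1$. Set $\lambda=\ln K$ and $\epsilon=(D+1)^{-1/3}$, and define
$$\psi(M)=\frac1{D+1}\sum_{\ell=1}^K\sum_{d=0}^D\dim(M\cap T^dV_\ell),\qquad\phi(t)=\lambda t+K\epsilon t\Big(2-\frac t\nu\Big).$$
The inclusion $(M\cap V)+(M'\cap V)\subseteq(M+M')\cap V$ and a shift of the index $d$ give, respectively,
$$\psi(M+M')+\psi(M\cap M')\ge\psi(M)+\psi(M'),\qquad\psi(TM)\ge\psi(M)-Kk\epsilon^3.\tag{15}$$

Choose a subspace $M\subseteq\Omega$ maximizing $\psi(M)-\phi(\dim M)$, and put $\mu=\dim M$. Since $\phi'(t)\ge\lambda>0$ for $0\le t\le\nu$, the space $M$ is spanned by its intersections with the spaces $T^dV_\ell$. In particular, $TM\subseteq\Omega$. We bound $\dim(M\cap\mathcal U)$ from both sides.

*Lower bound.* Write $\dim(M+TM)=\mu+r$, so that $\dim(M\cap TM)=\mu-r$. Neither space has a larger objective value than $M$. By (15),
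$$\frac{2K\epsilon r^2}{\nu}=2\phi(\mu)-\phi(\mu+r)-\phi(\mu-r)\le Kk\epsilon^3.$$
Thus $r\le\epsilon\nu$. Comparing $M$ with $\Omega$, for which $\psi(\Omega)=Kk$, gives
$$\psi(M)\ge Kk-\lambda(\nu-\mu)-K\epsilon\nu.$$
Since $\pi$ is injective on each $T^dV_\ell$, we also have $\dim\pi(M)\ge\psi(M)/K$.

The space $(1-T)M$ has dimension $\mu-\dim(M\cap\mathcal U)$. It lies in $(M+TM)\cap\mathcal W$, whose dimension is $\mu+r-\dim\pi(M)$. Consequently,
$$\dim(M\cap\mathcal U)\ge\dim\pi(M)-r\ge k-\frac{\lambda(\nu-\mu)}K-2\epsilon\nu.\tag{16}$$

*Upper bound.* Draw the offsets independently and uniformly, and put $M_\ell=M\cap T^{d_\ell}V_\ell$. For every fixed subspace $H\subseteq M$, maximality of $M$ gives
$$\sum_\ell\mathbb E\big[\dim(H+M_\ell)-\dim H\big]=\psi(M)-\psi(H)\ge\lambda(\mu-\dim H).\tag{17}$$
We use the differential inequality behind the continuous greedy algorithm [12]. Retain each user independently with probability $t$. Let $H_t$ be the sum of the retained spaces $M_\ell$, and let $H_t^{(\ell)}$ be the same sum with user $\ell$ omitted. The polynomial $h(t)=\mathbb E\dim H_t$ satisfies
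$$h'(t)=\sum_\ell\mathbb E\big[\dim(H_t^{(\ell)}+M_\ell)-\dim H_t^{(\ell)}\big].$$
Replacing $M_\ell$ by an independent copy leaves each term unchanged. Enlarging $H_t^{(\ell)}$ to $H_t$ can then only decrease it. Hence (17) gives $h'\ge\lambda(\mu-h)$, and so $\mu-h(1)\le e^{-\lambda}\mu=\mu/K$.

By (14), the subspaces $H_1$ and $M\cap\mathcal U$ of $M$ always intersect trivially. Therefore $\dim(M\cap\mathcal U)\le\mu/K$. Combining this with (16) and $\lambda\ge1$ gives $k\le\lambda\nu/K+2\epsilon\nu$, which is (13). ∎

## IV. Achievability

We use the slots of Lemma 3 and omit the noise until Section V.

*Two users*: User 1 holds blocks $a_0,a_1,a_2$, and user 2 holds $b_0,b_1,b_2$. Slot $(i,j)$ carries $a_i$ and $b_j$ with multiplier $i-j$. We use the five slots in Table I.

**Table I.** Three aligned sums in five slots.

| Slot | $(0,1)$ | $(2,1)$ | $(2,0)$ | $(1,0)$ | $(1,2)$ |
|---|---|---|---|---|---|
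| User 1 | $a_0$ | $a_2$ | $a_2$ | $a_1$ | $a_1$ |
| User 2 | $b_1$ | $b_1$ | $b_0$ | $b_0$ | $b_2$ |
| Multiplier | $-1$ | $1$ | $2$ | $1$ | $-1$ |

**Lemma 8.** $R_2\ge3/5$. More generally, $R_K\ge3/(3K-\lfloor K/2\rfloor)>1/K$.

*Proof.* Put $\tau=\tau_1\tau_2^{-1}$ and $F_{ij}=\tau^ia_i+\tau^jb_j$. By (3), slot $(i,j)$ delivers $Y_{ij}=\tau_1^{i-j}a_i+\tau_2^{i-j}b_j$. From it the receiver forms $\tau_1^j\tau_2^{-i}Y_{ij}=F_{ij}$. It then computes
$$\begin{aligned}F_{00}&=F_{01}-F_{21}+F_{20},\\F_{11}&=F_{21}-F_{20}+F_{10},\\F_{22}&=F_{20}-F_{10}+F_{12},\end{aligned}\tag{18}$$
and outputs $\tau^{-i}F_{ii}=a_i+b_i$.

For $K$ users, give five slots to each of $\lfloor K/2\rfloor$ pairs and three slots to any remaining user, and add the results. ∎

A shorter chain of overlapping pairs appears in the two-channel code of [8]. The multipliers in Table I make one chain work for every offset. The cancellation resembles the closure phase of radio interferometry [13].

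*Many users*: Fix $m\ge2$. Let $\mathcal B=[0,m-1]^K$, and write $|x|=\sum_\ell x_\ell$. Let $\mathcal T$ be the set of $x\in\mathcal B$ for which there are indices $i_1<\dots<i_m$ with $x_{i_j}\le m-j$ for all $j$. For an integer $s$, define
$$\mathcal I_s=\{x\in\mathcal B\setminus\mathcal T:|x|=s\},\qquad\mathcal C_s=\{y\in\mathcal B:0<\big||y|-s\big|<m\}.$$
The set $\mathcal I_s$ will index data blocks, and $\mathcal C_s$ will index slots. The following replacement for (18) is proved in the Appendix.

**Lemma 9.** There are constants $c_{xy}\in\mathbb F$ with the following property. If $F=F_1+\dots+F_K$, where $F_\ell:\mathcal B\to\mathbb F$ does not depend on coordinate $\ell$, then
$$F(x)=\sum_{y\in\mathcal B\setminus\mathcal I_s}c_{xy}F(y)\qquad(x\in\mathcal I_s).$$

**Lemma 10.** As $K\to\infty$, $R_K\ge(1-o(1))(\ln K)/K$.

*Proof.* *Encoding.* User $\ell$ holds blocks $a_{\ell,x}$ for $x\in\mathcal I_s$. Set $a_{\ell,x}=0$ for all other $x\in\mathbb Z^K$. With $\mathbf e_\ell$ the $\ell$th unit vector, let
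$$\sigma_\ell(y)=y-(|y|-s)\mathbf e_\ell.$$
This point does not depend on $y_\ell$. In slot $y\in\mathcal C_s$, the multiplier is $|y|-s$, and user $\ell$ sends $a_{\ell,\sigma_\ell(y)}$.

*Decoding.* Write $\boldsymbol\tau^x=\prod_\ell\tau_\ell^{x_\ell}$, and define
$$F(y)=\sum_\ell\boldsymbol\tau^{-\sigma_\ell(y)}a_{\ell,\sigma_\ell(y)}\qquad(y\in\mathcal B).$$
The receiver knows $F$ everywhere outside $\mathcal I_s$:

- If $y\in\mathcal C_s$, then $F(y)=\boldsymbol\tau^{-y}Y_y$ by (3).
- If $\big||y|-s\big|\ge m$, then every $\sigma_\ell(y)$ lies outside $\mathcal B$, so $F(y)=0$.
- If $|y|=s$ and $y\in\mathcal T$, then $\sigma_\ell(y)=y\notin\mathcal I_s$, so $F(y)=0$.

The $\ell$th summand of $F$ does not depend on $y_\ell$. Lemma 9, applied to each scalar coordinate, therefore recovers $F(x)$ for every $x\in\mathcal I_s$. Since $\boldsymbol\tau^xF(x)=\sum_\ell a_{\ell,x}$, the rate $|\mathcal I_s|/|\mathcal C_s|$ is achieved.

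*Choice of $s$.* Fix $\beta>0$. Put $\theta=e^{\beta/m}$ and $Q=\sum_{j=0}^{m-1}\theta^j$. Let $\mathbf x\in\mathcal B$ have independent coordinates, each equal to $j$ with probability $\theta^j/Q$. Then
$$\sum_{s\in\mathbb Z}\theta^s|\mathcal I_s|=Q^K\Pr[\mathbf x\notin\mathcal T],\qquad\sum_{s\in\mathbb Z}\theta^s|\mathcal C_s|=Q^K\sum_{0<|w|<m}\theta^w\le\frac{Q^{K+1}}{1-e^{-\beta}}.$$
Since $\mathcal C_s$ is nonempty whenever $\mathcal I_s$ is, some $s$ satisfies
$$\frac{|\mathcal I_s|}{|\mathcal C_s|}\ge\frac{1-e^{-\beta}}Q\Pr[\mathbf x\notin\mathcal T].\tag{19}$$

*Choice of $m$.* Membership in $\mathcal T$ can be tested greedily. Scan the coordinates for one that is at most $m-1$, then for a later one that is at most $m-2$, and so on down to $0$. Extend $\mathbf x$ to an infinite i.i.d. sequence, and let $G$ be the duration of this scan. Then $\mathbf x\in\mathcal T$ exactly when $G\le K$.

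The variable $G$ is a sum of independent geometric variables with success probabilities $(1+\theta+\dots+\theta^{r-1})/Q$, for $r\in[1,m]$. The $r$th probability lies between $r/Q$ and $r\theta^r/Q$. Using $\theta^{-r}\ge1-\beta r/m$, we obtain
$$\mathbb EG\ge Q\sum_{r=1}^m\frac{\theta^{-r}}r\ge Q(\ln m-\beta),\qquad\operatorname{Var}G\le Q^2\sum_{r=1}^m\frac1{r^2}\le2Q^2.$$

As $m\to\infty$, $Q\sim m(e^\beta-1)/\beta$. Given $\eta>0$, we can therefore choose $m=m(K)$ so that $Q\sim(1+\eta)K/\ln K$. Then $\mathbb EG\ge(1+\eta-o(1))K$ and $\operatorname{Var}G=o(K^2)$. Chebyshev's inequality gives $\Pr[\mathbf x\in\mathcal T]\to0$. By (19),
$$\liminf_{K\to\infty}\frac{KR_K}{\ln K}\ge\frac{1-e^{-\beta}}{1+\eta}.$$
Let $\eta\to0$ and $\beta\to\infty$. ∎

## V. Rate and Separation Theorems

**Theorem 11.** *Resynchronization of the TA-MAC*: Suppose that only the receiver knows the offsets and that (2) holds. For linear codes over any field, and for Lipschitz codes over $\mathbb C$,
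$$R_2=\frac35,\qquad\lim_{K\to\infty}\frac{KR_K}{\ln K}=1.$$
Moreover, for every $K\ge3$,
$$\frac1K<R_K\le\frac{\ln K}{K-\ln K}.$$

*Proof.* The codes of Lemmas 8 and 10 have linear encoders and decoders, so they give the lower bounds for both classes. Lemma 4 makes both converses applicable. Letting $n\to\infty$ and then $J\to\infty$ in (5) gives $R_2\le3/5$. Letting $n\to\infty$ in (13) gives $R_K\le\ln K/(K-\ln K)$. ∎

We now restore the Gaussian noise. A sum is *reliably computed* if the block error probability vanishes uniformly over the offsets. In a *separation scheme*, each user compresses its source to a message, and the receiver decodes all messages and computes the sum from them.

**Corollary 12.** Assume (2). Fix $K\ge2$ and $0<\eta<1$, and let $R$ be the rate of one of the $K$-user codes of Section IV. There is a constant $C$ such that the following holds for every prime $q$. If the sources are independent and i.i.d. uniform on $\mathbb F_q$, and $P/N=Cq^2$, then their sum can be reliably computed at $2(1-\eta)R$ symbols per channel use. Separation achieves at most
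$$\frac{\ln(1+KCq^2)}{K\ln q}\tag{20}$$
symbols per channel use.

*Proof.* Each decoded block is a fixed linear combination of the slot outputs, each cyclically shifted once. Its noise is therefore i.i.d. Gaussian within the block, with variance at most $cN$. The constant $c$ depends on neither $n$ nor the offsets. For (18), $c=3$.

By the Gilbert–Varshamov bound, there is a $\delta>0$, independent of $q$, such that linear codes over $\mathbb F_q$ of rate at least $1-\eta$ correct a fraction $2\delta$ of errors at all large lengths. As in [2], [3], all users apply the same such code. They lift its symbols to $[0,q-1]$, scale them by $\gamma\sqrt N$, and use them as the real and imaginary parts of their blocks. Every transmitted symbol is a block entry or zero, so $C=2\gamma^2$ meets the power constraint.

The receiver resynchronizes, rescales, rounds, and reduces modulo $q$. Choose $\gamma$, depending only on $c$ and $\delta$, so that each rounding fails with probability at most $\delta$. The number of blocks is fixed. By the law of large numbers, the fraction of errors is at most $2\delta$ with probability tending to one, uniformly over the offsets. The sum of the codewords is then decoded correctly, and it encodes the sum of the sources.

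Now consider a separation scheme for $k$ source symbols. Message $\ell$ and the other sources determine source $\ell$ with vanishing error. By Fano's inequality, that message has entropy at least $(1-o(1))k\ln q$. The messages are independent and must be decodable when all offsets are zero. The Gaussian MAC sum-rate bound $\ln(1+KP/N)$ now gives (20). ∎

As $q\to\infty$, the ratio of the two rates in Corollary 12 tends to $(1-\eta)KR$. Here $KR$ can be taken to be $6/5$ for two users, greater than one for every $K$, and $(1-o(1))\ln K$ for large $K$. The separation theorem of [1] therefore does not extend from reproducing sources to computing their sum.

## VI. Conclusion

Unbounded offsets remove the beamforming gain of the MAC but leave part of its computation gain. For linear and locally Lipschitz codes, the surviving gain over time division is exactly $6/5$ for two users and asymptotically $\ln K$ for $K$ users, compared with $K$ under synchronism.

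The two-user code needs five slots and triples the noise variance. The many-user code may need up to $m^K$ slots, and we have not bounded its noise amplification as a function of $K$. The exact value of $R_K$ for fixed $K\ge3$ is not determined here, nor is the optimal rate of unrestricted nonlinear codes.

## Appendix: Proof of Lemma 9

Up to reversing the coordinates, $\mathcal T$ is the set of exponents in the staircase basis of Haglund, Rhoades and Shimozono [14, Theorem 4.13]. The interpolation claim below is a form of their basis property. We prove it over any field by an induction in the style of the lex game [15].

The functions $F_1+\dots+F_K$ in the lemma form a vector space. It suffices to show that restriction to $\mathcal B\setminus\mathcal I_s$ is injective on this space, since a linear left inverse then supplies the constants. So suppose that $F$ vanishes outside $\mathcal I_s$.

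Extend $\mathbb F$ if necessary, and choose a set $\Xi$ of $m$ distinct nonzero elements. Since Vandermonde matrices are invertible, the functions
$$\chi_\xi(y)=\prod_\ell\xi_\ell^{y_\ell},\qquad\xi\in\Xi^K,$$
form a basis of the functions on $\mathcal B$. Because $F$ is supported on $|y|=s$, every $\zeta\in\Xi$ satisfies
$$F(y)=\zeta^{|y|-s}F(y)=\sum_\ell\zeta^{y_\ell}\big(\zeta^{|y|-y_\ell-s}F_\ell(y)\big).$$
The factor in parentheses does not depend on $y_\ell$. Thus every word $\xi$ in the expansion of $F$ contains the letter $\zeta$. As $\zeta$ was arbitrary, every such word contains all the letters of $\Xi$.

Let $\mathcal T_{K,r}$ consist of the $y\in[0,m-1]^K$ having indices $i_1<\dots<i_r$ with $y_{i_j}\le r-j$ for all $j$. Since $F$ vanishes on $\mathcal T=\mathcal T_{K,m}$, the following claim completes the proof.

*Claim.* Let $\Sigma\subseteq\Xi$ have $r$ elements. If every word in the expansion of a function $h$ contains all the letters of $\Sigma$, and $h$ vanishes on $\mathcal T_{K,r}$, then $h=0$.

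We induct on $K$. If $r=0$, then $\mathcal T_{K,r}$ is the whole domain. If $K=0<r$, there are no admissible words. Otherwise write
$$h(y_1,y')=\sum_{\zeta\in\Xi}\zeta^{y_1}h_\zeta(y'),$$
where every word of $h_\zeta$ contains $\Sigma\setminus\{\zeta\}$.

For $y'\in\mathcal T_{K-1,r}$, the left side vanishes at all $m$ values of $y_1$, so every $h_\zeta(y')$ vanishes. By induction, $h_\zeta=0$ for $\zeta\notin\Sigma$.

For $y'\in\mathcal T_{K-1,r-1}$, the left side vanishes at $y_1=0,\dots,r-1$. These equations form an invertible Vandermonde system in the $r$ remaining values $h_\zeta(y')$. Hence each $h_\zeta$ with $\zeta\in\Sigma$ vanishes on $\mathcal T_{K-1,r-1}$, and is zero by induction. ∎
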